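\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dISS}{$\delta$ISS}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Incrementally Stable Models Can Need Arbitrarily More States than Chaos-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent networks used in system identification are often required to satisfy Incremental Input-to-State Stability (\dISS{}). The Decoupled-Gate Network (DGN), a restriction of the Chaos-Free Network (CFN), does so for all weights. We prove that this requirement can increase the size of a model without bound, whatever the architecture, even when the plant is \dISS{}. Models are continuous and time-invariant with compact state sets, and the error is the worst case over all inputs on an unbounded horizon. First, for every $N$ and $\varepsilon>0$, we construct a finite-memory plant with output in $[0,1]$ that a suitably initialized CFN, with a fixed number of units and unrestricted weights, simulates within $\varepsilon$. Every \dISS{} model with fewer than $N$ states has error at least $1/2$, which is no better than a constant. Second, we construct plants of arbitrarily long memory $\tau$ on which a nine-unit CFN with $O(\log\tau)$ bits of state has error at most $1/4+o(1)$, while a \dISS{} model needs $\Omega(\tau)$ bits for any fixed error below $1/2$. On these plants a DGN attains the same error bound with $O(\tau)$ bits, and is therefore optimal among \dISS{} models up to a constant factor.
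\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{ncremental} Input-to-State Stability (\dISS{}) makes a Recurrent Neural Network (RNN) convenient for observer design and predictive control. It can be imposed through conditions on the weights~\cite{terzi,bonassi} or through a parametrization that contains only stable models~\cite{revay}. De Carli, Previtali, Mazzoleni and Previdi~\cite{decarli} take the second route. They remove the recurrent gate weights from the \emph{Chaos-Free Network} (CFN) of~\cite{laurent}, and prove that the resulting \emph{Decoupled-Gate Network} (DGN) is always \dISS{}. In their experiments the trained CFNs violate the sufficient condition for \dISS{} and fit slightly better than the DGNs. This raises a basic question. Can a better stable architecture always close such a gap, or does stability itself have a cost?

For a stable plant, one would expect no cost. Miller and Hardt~\cite{miller} studied the price of stability experimentally and found it small on several tasks. Stable models are universal for fading-memory plants~\cite{boyd,gonon}. For linear models started from rest, an unstable mode that affects the output is useless on an unbounded horizon.

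The lower bounds that we know of do not settle the question. Song~\cite{song} bounds the accuracy of contracting recurrences on targets with long memory, using the geometric decay of their sensitivity. Other results restrict the form of the recurrence. They compare input gating with state gating in scalar models~\cite{zattra}, bound the size of finite-precision state-affine networks~\cite{zubic}, or separate linear from nonlinear RNNs under complexity assumptions~\cite{merrill}. The closest analogue is in controller design, where the order of a stable stabilizing compensator cannot be bounded by the order of the plant~\cite{smith}.

We show that stability itself has a cost. Our plants have finite memory, so they are \dISS{}. Our lower bounds cover every continuous time-invariant \dISS{} model with a compact state set, for the worst-case error on an unbounded horizon. First, we prove that the cost in model order is unbounded: a CFN of fixed size can be arbitrarily accurate while all \dISS{} models below any prescribed order are no better than a constant. This bound assumes nothing about weights, precision or convergence rates. Second, at error levels between $1/4$ and $1/2$, we prove that stability can raise the state information from $O(\log\tau)$ to $\Theta(\tau)$ bits, where $\tau$ is the memory of the plant. For these plants a DGN attains the optimum up to a constant factor. To our knowledge, these are the first separations of this kind that do not depend on the architecture of the stable model.

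The proofs build on several known ideas. The entrainment of incrementally stable systems by periodic inputs is classical~\cite{angeli}. Our first plant rests on Poincar\'e's argument that the rotation number does not depend on the initial phase~\cite{ghys}. The use of the Borsuk--Ulam theorem against continuous encoders goes back at least to~\cite{devore}, and the splicing of inputs is standard in communication complexity~\cite{kushilevitz}. The use of the cyclic symmetry of periodic sequences to rule out continuous time markers is due to Tsukamoto, Tsutaya and Yoshinaga~\cite{tsukamoto}. The main new step in our second lower bound is to extract such a marker from an arbitrary accurate model.

Section~\ref{s:prelim} states the problem, and Section~\ref{s:models} describes the networks and the plants. The results are given in Section~\ref{s:results} and discussed in Section~\ref{s:discussion}. Section~\ref{s:conclusion} closes with open questions.

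\section{Preliminaries and problem statement}
\label{s:prelim}
\subsection{Notation and preliminaries}
We write $\norm{\cdot}$ for the infinity norm, $\circ$ for the element-wise product, $\sigma(t)=1/(1+e^{-t})$, $\phi=\tanh$, and $\clip(t)=\min\{1,\max\{0,t\}\}$. Inputs take values in $\cU=[-1,1]^{n_u}$. A \emph{word} is a finite input sequence, its entries are \emph{letters}, and $w^j$ is the word $w$ repeated $j$ times. We set $\Z_p=\Z/p\Z$, and $S$ denotes the cyclic shift $(Sx)_t=x_{t+1}$, $t\in\Z_p$. Unless stated otherwise, constants in $O(\cdot)$ are absolute.

For a prime $p$, let $\mathcal{E}_p$ be the join of $p$ copies of $\Z_p$. Its points are pairs $(\mu,g)$, where $\mu\in\R^p$ is a probability vector, $g\in\Z_p^p$, and $g_j$ is ignored when $\mu_j=0$. The generator of $\Z_p$ acts by adding $1$ to every $g_j$. We use two results from~\cite{matousek}.
\begin{itemize}
\item \emph{Borsuk--Ulam theorem.} If $s<N$, every continuous map from the boundary of $[-1,1]^N$ to $\R^s$ takes the same value at some pair $\xi,-\xi$.
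\item \emph{Dold's theorem.} There is no continuous equivariant map from an $n$-connected $\Z_p$-space to a free $\Z_p$-complex of dimension at most $n$.
\end{itemize}
The space $\mathcal{E}_p$ is $(p-2)$-connected. The unit sphere of $\{x\in\R^{\Z_p}:\sum_t x_t=0\}$ has dimension $p-2$, and $S$ generates a free action on it. Subtracting the mean and normalizing therefore gives:
\begin{itemize}
\item[(D)] Every continuous equivariant map $\mathcal{E}_p\to\R^{\Z_p}$ takes a value whose entries are all equal.
\end{itemize}

\subsection{Problem statement}
A \emph{plant of memory $\tau$} is a map $y_k=F(u_k,\dots,u_{k-\tau})$, where $F$ is continuous with values in $[0,1]$. A \emph{model} $\Sigma$ of \emph{order} $s$ is a system
\begin{equation}
z_{k+1}=G(z_k,u_k),\qquad \hat y_k=H(z_k,u_k),
\end{equation}
with a compact state set $\cZ\subset\R^s$, continuous maps $G:\cZ\times\cU\to\cZ$ and $H:\cZ\times\cU\to\R$, and a given initial state. We write $\Phi(z,w)$ for the state reached from $z$ under the word $w$. The \emph{error} of $\Sigma$ is
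\begin{equation}
\err(\Sigma)=\limsup_{k\to\infty}\ \sup_{u_0,\dots,u_k\in\cU}|\hat y_k-y_k|.
\end{equation}
Thus any washout period is allowed. The constant output $1/2$ has error at most $1/2$.

\begin{definition}[\dISS{}~\cite{angeli,decarli}]
A model is \dISS{} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}_\infty$ such that any two trajectories in $\cZ$ satisfy, for all $k$,
\[
\norm{z_k-z_k'}\le\beta(\norm{z_0-z_0'},k)+\gamma\Big(\max_{0\le t<k}\norm{u_t-u_t'}\Big).
\]
\end{definition}

A shift register realizes every plant exactly, so every plant has a \dISS{} model of order $n_u\tau$. We compare the smallest \dISS{} model of a given accuracy with the smallest unconstrained one. Besides the order, we use a measure of size that does not depend on coordinates.

\begin{definition}[State information]
Let $D(z,z')$ be the supremum of $|\hat y_k-\hat y_k'|$ over all $k\ge0$ and all common input sequences applied from the initial states $z,z'\in\cZ$. The \emph{state information} $B(\eta)$, in bits, is the binary logarithm of the least number of sets of $D$-diameter at most $\eta$ that cover $\cZ$.
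\end{definition}

A model has \emph{state gain} $\Gamma\ge1$ if $\cZ\subset[-2,2]^s$ and $D(z,z')\le\Gamma\norm{z-z'}$ on $\cZ$. Covering by cubes then gives
\begin{equation}
\label{eq:bits}
B(\eta)\le s\log_2\lceil4\Gamma/\eta\rceil .
\end{equation}

\section{Networks and plants}
\label{s:models}
\subsection{Chaos-free and decoupled-gate networks}
In the form studied in~\cite{decarli}, a CFN layer with state $h_k$ and input $\tilde u_k$ is
\begin{equation}
\begin{aligned}
h_{k+1}&=f_k\circ\phi(h_k)+i_k\circ\phi(W_{\tilde h}\tilde u_k+b_{\tilde h}),\\
f_k&=\sigma(W_f\tilde u_k+R_fh_k+b_f),\\
i_k&=\sigma(W_i\tilde u_k+R_ih_k+b_i).
\end{aligned}
\end{equation}
Here $f_k$ is the forget gate, $i_k$ is the input gate, and the factor multiplying $i_k$ is the candidate. The first layer reads $u_k$, and each later layer reads the updated state of the layer below. The output is an affine function of the updated state of the last layer. A CFN with $s$ units in total is a model with $\cZ=[-2,2]^s$.

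A DGN is a CFN with $R_f=R_i=0$ in all layers. Every CFN is input-to-state stable, and every DGN is \dISS{}~\cite[Theorems 3 and 5]{decarli}.

\subsection{The rate meter}
Let $n_u=1$ and fix integers $N,K\ge2$. Consider the driven phase oscillator
\begin{equation}
\label{eq:osc}
\begin{aligned}
\theta_{i+1}&=\theta_i+\alpha(\theta_i,v_i),\\
\alpha(\theta,v)&=\max\{0,\,1/N-\dist(\theta-v,2\Z)\}.
\end{aligned}
\end{equation}
The phase advances only when the letter $v_i$ is close to it modulo $2$. Set
\[
\lambda=1-\frac1{128KN^2},\qquad M=\lceil128KN^2\ln(129KN)\rceil .
\]
For a word $v=(v_1,\dots,v_M)$ and an initial phase $\theta_1=\theta$, define the filtered rate
\[
Q(\theta,v)=\frac1K\sum_{i=1}^M\lambda^{M-i}\alpha(\theta_i,v_i).
\]
The oscillator need not forget its initial phase, but the rate is almost independent of it.

\begin{proposition}[The rate forgets the phase]
\label{pr:rate}
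For all $\theta,\theta'\in\R$ and $v\in\cU^M$, we have $|Q(\theta,v)-Q(\theta',v)|\le2/K$.
\end{proposition}

The \emph{rate meter} $\mathcal{R}_{N,K}$ is the plant
\begin{equation}
\label{eq:meter}
y_k=\clip\big(Q(0,v)-1\big),\qquad v_i=u_{k+1-\ell(M+1-i)}.
\end{equation}
It reads every $\ell$-th input and has memory $\ell M$. The integer $\ell$ is an absolute constant, fixed in the proof of Theorem~\ref{th:cfn1}.

\subsection{The repetition monitor}
Let $n_u=2$ and fix a prime $p$. Set
\[
\omega=p^{-10},\qquad R=\lceil4\ln p\rceil,\qquad T=3pR .
\]
The mismatch $d_t=\norm{u_t-u_{t-p}}$ measures the failure of the input to be $p$-periodic. Define
\[
A_k=\max_{k-8T<t\le k}d_t,\qquad
C_k=\min_{r\in\Z_p}\ \max_{\substack{k-T<t\le k\\ t\equiv r\ (\mathrm{mod}\ p)}}d_t ,
\]
so that $C_k\le A_k$. The \emph{repetition monitor} $\mathcal{M}_p$ is the plant
\begin{equation}
\label{eq:monitor}
y_k=\tfrac12\clip(3A_k/\omega)+\tfrac12\clip(3C_k/\omega-2).
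\end{equation}
Its output is $0$ when there was no recent mismatch. It is $1$ when every residue class had a recent mismatch of size at least $\omega$. Its memory is $\tau=8T+p=\Theta(p\log p)$.

\section{The cost of stability}
\label{s:results}
The proofs are collected in the Appendix. The lower bounds use \dISS{} only through the following standard facts.

\begin{proposition}[Entrainment]
\label{pr:entrain}
Let $\Sigma$ be \dISS{}.
\begin{enumerate}
\item For each nonempty word $w$ there is a unique $z^*(w)\in\cZ$ with $\Phi(z^*(w),w)=z^*(w)$. It is continuous in $w$, and $\Phi(z,w^j)\to z^*(w)$ for all $z\in\cZ$.
\item $D$ is a continuous pseudometric, and $D(\Phi(z,w),\Phi(z',w))\le D(z,z')$ for all $z,z',w$.
\end{enumerate}
\end{proposition}

\subsection{The cost in model order}
\begin{theorem}[A CFN for the rate meter]
\label{th:cfn1}
There are absolute constants $\ell$ and $n_0$ such that, for all $N,K\ge2$, some single-layer CFN with $n_0$ units and a suitable initial state has error at most $4/K$ on $\mathcal{R}_{N,K}$.
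\end{theorem}

\begin{theorem}[\dISS{} models of the rate meter]
\label{th:lower1}
For all $N,K\ge2$, every \dISS{} model of order less than $N$ has error at least $1/2$ on $\mathcal{R}_{N,K}$.
\end{theorem}

The parameters $N$ and $K$ are independent. Hence the order needed by a \dISS{} model merely to improve on a constant is not bounded by any function of the order and the accuracy of an unconstrained model.

\subsection{The cost in state information}
For fixed $K$, the bound of Theorem~\ref{th:lower1} is of order $\sqrt{\tau/\log\tau}$ in the memory $\tau$ of the plant. The repetition monitor shows that the cost in bits can be linear in $\tau$.

\begin{theorem}[A CFN for the monitor]
\label{th:cfn2}
For all sufficiently large primes $p$, some three-layer CFN with nine units, zero initial state and weights of magnitude at most $p^{O(1)}$ has error at most $1/4+1/p$ on $\mathcal{M}_p$. This remains true if every state is perturbed by at most $p^{-30}$ at every step.
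\end{theorem}

\begin{theorem}[\dISS{} models of the monitor]
\label{th:lower2}
Let $p\ge131$ be prime. Every \dISS{} model with error less than $1/2-R/p$ on $\mathcal{M}_p$ satisfies
\[
B(1/p)>p\log_2p .
\]
If it has state gain $\Gamma$, its order exceeds $p\log_2p/\log_2\lceil4\Gamma p\rceil$.
\end{theorem}

\begin{theorem}[A DGN for the monitor]
\label{th:dgn}
For all sufficiently large primes $p$, some DGN with $6p+6$ units, zero initial state and state gain $p^{O(1)}$ has error at most $1/4+1/p$ on $\mathcal{M}_p$.
\end{theorem}

Since $R/p\to0$ and $\tau=\Theta(p\log p)$, these three theorems and~\eqref{eq:bits} give the following.

\begin{corollary}[An exponential gap]
\label{co:gap}
Fix $e\in(1/4,1/2)$ and let the prime $p$ be sufficiently large. A CFN whose state is rounded to $O(\log\tau)$ bits at every step has error at most $e$ on $\mathcal{M}_p$. Among \dISS{} models with error at most $e$, the least value of $B(1/p)$ is $\Theta(\tau)$, and a DGN attains it up to a constant factor.
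\end{corollary}

\begin{remark}
If a plant of memory $\tau$ has a Lipschitz constant polynomial in $\tau$, its shift register has $B(\eta)=O(n_u\tau\log\tau)$ for polynomially small $\eta$. The monitor is such a plant. Within this class, the lower bound in Corollary~\ref{co:gap} is therefore the largest possible up to a logarithmic factor.
\end{remark}

\section{Discussion}
\label{s:discussion}
Theorems~\ref{th:lower1} and~\ref{th:lower2} apply to DGNs of any depth and to gated RNNs that satisfy the conditions of~\cite{decarli,terzi,bonassi}. They also apply to models that are \dISS{} without any known certificate. A less conservative stability condition therefore cannot remove the gap.

Both small CFNs keep an internal phase that they never forget, although the plant output barely depends on it. In the first, the phase selects which input value to wait for. In the second, it selects which instant to sample. A \dISS{} model must make such a choice continuously as a function of its past inputs. The proofs show that this forces a large state. Persistent internal oscillation can thus be useful in modeling a stable plant.

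The results have limits. They concern constructed plants, and say nothing about typical plants or about training. The lower bounds do not cover average errors, a fixed finite horizon, or time-varying or discontinuous models. Theorem~\ref{th:cfn1} gives no bound on the weights or the precision of the CFN. Theorem~\ref{th:cfn2} bounds both, but its error bound is about $1/4$. Its proof also shows that, after a washout, the rescaled output $2\hat y_k-1/2$ is within $1/p$ of $y_k$ whenever $y_k\in\{0,1\}$. These are the only instants used in the proof of Theorem~\ref{th:lower2}.

\section{Conclusion}
\label{s:conclusion}
For worst-case simulation on an unbounded horizon, requiring \dISS{} can increase the order of a continuous time-invariant model without bound, even for a finite-memory plant. At errors between $1/4$ and $1/2$ it can increase the state information exponentially, and on the plants that show this the DGN is optimal among stable models up to a constant factor. We leave open whether an order linear in $\tau$ can be necessary with no bound on the state gain, or with an arbitrarily accurate unconstrained model. It would also be useful to study architectures that are incrementally stable only up to a phase.

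\appendices
\section{Proofs}

\proofof{Proposition~\ref{pr:rate}}
The function $\alpha(\cdot,v)$ is $1$-Lipschitz and $2$-periodic. Hence $\theta\mapsto\theta+\alpha(\theta,v)$ is nondecreasing and commutes with translation by $2$. We may assume $\theta\le\theta'\le\theta+2$, and then $\Delta_i=\theta_i'-\theta_i\in[0,2]$ for all $i$. Summation by parts gives
\begin{align*}
&K\big(Q(\theta',v)-Q(\theta,v)\big)=\sum_{i=1}^M\lambda^{M-i}(\Delta_{i+1}-\Delta_i)\\
&\quad=\Delta_{M+1}-\Big[\lambda^{M-1}\Delta_1+(1-\lambda)\sum_{i=2}^M\lambda^{M-i}\Delta_i\Big].
\end{align*}
The bracket is a convex combination of the $\Delta_i$, so the right-hand side lies in $[-2,2]$.
\done

\proofof{Proposition~\ref{pr:entrain}}
Let $w$ have length $n$. The compact sets $\Phi(\cZ,w^j)$ are nested, and their diameters are at most $\beta(\operatorname{diam}\cZ,jn)\to0$. Their intersection is a single point $z^*(w)$. It is the unique fixed point of $\Phi(\cdot,w)$, and $\Phi(z,w^j)\to z^*(w)$ uniformly in $z$ and $w\in\cU^n$. A uniform limit of continuous maps is continuous, which proves the first claim.

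By its definition, $D$ is a pseudometric that does not increase under a common input. Trajectories from $z$ and $z'$ under a common input stay within $\beta(\norm{z-z'},0)$ of each other, and $H$ is uniformly continuous. Thus $D(z,z')\to0$ as $\norm{z-z'}\to0$, and $D$ is continuous.
\done

\proofof{Theorem~\ref{th:cfn1}}
\emph{Step 1: a piecewise-linear realization.}
The map $\iota(\theta)=(\dist(\theta,2\Z),\dist(\theta-\frac12,2\Z))$ embeds $\R/2\Z$ in the plane as the boundary of a square. Fix a compact polygonal neighborhood $\mathcal{Q}$ of this curve and a piecewise-linear retraction onto the curve. For $x\in\mathcal{Q}$, let $\vartheta(x)$ be the phase of the retracted point. Put $a=\max\{0,\varrho-\dist(\vartheta(x)-u,2\Z)\}$. The map
\[
(x,u,\varrho)\mapsto\big(\iota(\vartheta(x)+a),\,a\big)
\]
is continuous and piecewise linear on $\mathcal{Q}\times[-1,1]\times[0,1]$, and does not depend on $N$ or $K$. It extends to a continuous piecewise-linear map on $\R^4$ with finitely many pieces. It is therefore computed by a fixed network of rectified linear units~\cite[Theorem 2.1]{arora}.

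Set $\varrho=1/N$ and define $\mathcal{A}(x,\zeta,u)=(x^+,\zeta^+,\hat y)$ by
\[
x^+=\iota(\vartheta(x)+a),\quad \zeta^+=\lambda\zeta+a/K,\quad \hat y=\clip(\zeta^+-1).
\]
Let $\mathcal{X}=\mathcal{Q}\times[-1,128N+1]$. On $\mathcal{X}\times\cU$ we have $\zeta^+\in[-\lambda,128N+\lambda]$, so $(x^+,\zeta^+)$ lies in a compact subset of the interior of $\mathcal{X}$. The map $\mathcal{A}$ is computed by a rectifier network whose architecture does not depend on $N$ or $K$.

\emph{Step 2: sigmoid units.}
As $\nu\to0^+$, uniformly for $t$ in compact sets,
\begin{gather*}
\frac{4\sigma(\nu t)-2}{\nu}\to t,\qquad t\,\sigma(t/\nu)\to\max\{t,0\},\\
\frac{\sigma(1+\nu t)+\sigma(1-\nu t)-2\sigma(1)}{\nu^2\sigma''(1)}\to t^2 .
\end{gather*}
A product is a difference of two squares. So a rectifier can be approximated to any accuracy, on any compact set, by two sigmoid layers of fixed width. Consequently there are absolute constants $\ell,n_0$ with the following property. For every $\epsilon>0$, a feedforward sigmoid network with $\ell$ hidden layers, $n_0$ hidden units and an affine output approximates $\mathcal{A}$ within $\epsilon$ on $\mathcal{X}\times\cU$.

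\emph{Step 3: one CFN layer.}
Place these $n_0$ units in one CFN layer, in $\ell$ groups that correspond to the hidden layers. Give every unit the constant candidate $1/2$ and a constant forget gate $f$. Twice its next state then equals its input gate, up to an error of at most $2f$.

Through $R_i$, let the input gates of group $j>1$ apply hidden layer $j$ to twice the state of group $j-1$. Let $X_k\in\R^3$ be the $(x^+,\zeta^+)$ part of the affine output, applied to twice the state of group $\ell$ at time $k$. Let the input gates of group $1$ apply the first hidden layer to $(X_k,u_k)$. The CFN output is the remaining part of the affine output, applied to twice the updated state of group $\ell$. Initialize all groups with half the activations of the feedforward network at one fixed point of $\mathcal{X}\times\cU$.

Take $\epsilon$ small and then $f$ small. Then $X_0,\dots,X_{\ell-1}\in\mathcal{X}$, and
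\[
\norm{(X_{k+\ell},\hat y_{k+\ell-1})-\mathcal{A}(X_k,u_k)}\le2\epsilon
\]
whenever $X_k\in\mathcal{X}$. By induction, $X_k\in\mathcal{X}$ for all $k$.

\emph{Step 4: the error.}
Let $k\ge\ell M$ and let $v$ be as in~\eqref{eq:meter}. Starting from $X_{k+1-\ell M}=(x,\zeta)$, the output of $M$ exact iterations of $\mathcal{A}$ along $v$ is
\[
\clip\big(Q(\vartheta(x),v)+\lambda^M\zeta-1\big).
\]
Since $\mathcal{A}$ is uniformly continuous, we can choose $\epsilon$, independently of $k$ and of the input, so that $\hat y_k$ is within $1/K$ of this value. Moreover $|\lambda^M\zeta|\le129N\lambda^M\le1/K$. Proposition~\ref{pr:rate} now gives $|\hat y_k-y_k|\le4/K$.
\done

\proofof{Theorem~\ref{th:lower1}}
Let $g_j=-1+j/N$ for $0\le j\le2N$. For $\xi=(\xi_0,\dots,\xi_{N-1})\in[-1,1]^N$, let $v(\xi)$ be the word of length $2N$ with letters
\[
g_{2i},\quad g_{2i+1}+\max\{\xi_i,0\}/N,\qquad i=0,\dots,N-1 .
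\]
Let $w(\xi)$ be obtained by holding each letter of $v(\xi)$ for $\ell$ steps. At the last step of a concatenation of such words, the plant~\eqref{eq:meter} reads the last $M$ letters of the corresponding concatenation of the words $v(\cdot)$.

Let $\Sigma$ be \dISS{} of order less than $N$. By Proposition~\ref{pr:entrain} and the Borsuk--Ulam theorem, there is $\xi$ with $\norm{\xi}=1$ and
\[
z^*(w(\xi))=z^*(w(-\xi))=:\bar z .
\]
Replacing $\xi$ by $-\xi$ if necessary, assume that $\xi_i=1$ for some $i$. Consider the two inputs of equal length
\[
w(\xi)^{j+2M}\qquad\text{and}\qquad w(\xi)^j\big(w(-\xi)w(\xi)\big)^M .
\]
As $j\to\infty$, the state after the prefix $w(\xi)^j$ tends to $\bar z$, which both words fix. So under both inputs the state before the final copy of $w(\xi)$ tends to $\bar z$. The two final model outputs therefore have the same limit.

Every letter of $v(\xi)$ is at distance at least $1/N$ from $g_{2i+1}$ modulo $2$. For the first input, the word $v$ read by the plant thus satisfies $Q(g_{2i+1},v)=0$. By Proposition~\ref{pr:rate}, $Q(0,v)\le2/K\le1$, and the final plant output is $0$.

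The word $v(-\xi)v(\xi)$ contains all of $g_0,\dots,g_{2N-1}$. We claim that it advances every phase by at least $1/(4N)$. The initial phase is within $1/(2N)$ of one of these letters modulo $2$. If it has advanced by less than $1/(4N)$ when that letter arrives, it is still within $3/(4N)$ of it. By~\eqref{eq:osc}, it then advances by at least $1/(4N)$, which proves the claim.

For the second input, the last $64KN^2\le M$ letters read by the plant form $16KN$ copies of this word. They advance the phase by at least $4K$, and their weights in $Q$ satisfy $\lambda^{M-i}\ge1/2$. Hence $Q(0,v)\ge2$, and the final plant output is $1$. It follows that $2\err(\Sigma)\ge1$.
\done

\proofof{Theorem~\ref{th:cfn2}}
Set $\kappa=p^{-8}$, $\Lambda=p^{12}$ and $\nu=p^{-30}$. Call a unit \emph{static} if its forget gate is the constant $\sigma(-\Lambda)$. For such a unit we specify only the product of input gate and candidate, since the other term is at most $\nu$. Call $k$ a \emph{tick} if $k\equiv-1\pmod p$. All estimates include perturbations of size $\nu$.

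\emph{Layer 1.}
This layer has a counter $c$, a register $r\in\R^2$ and four comparators. With $f_k=\sigma(\Lambda(p-\frac32-c_k/\kappa))$, let
\begin{align*}
c_{k+1}&=f_k\phi(c_k)+f_k\kappa,\\
r_{k+1}&=f_k\phi(r_k)+(1-f_k)\phi(\kappa u_k).
\end{align*}
These are CFN units because $1-\sigma(t)=\sigma(-t)$.

We claim that $c_k/\kappa=(k\bmod p)+O(p^{-12})$. As long as the error in this formula is below $1/4$, the gate $f_k$ is within $\nu$ of $0$ at ticks and within $\nu$ of $1$ otherwise. Since $|\phi(t)-t|\le|t|^3/3$, a step that is not a tick adds $O(p^3\kappa^2+\nu/\kappa)=O(p^{-13})$ to the error. A tick resets the error to $O(\nu/\kappa)$. The claim follows by induction. In the same way, $r_k/\kappa$ is within $O(p^{-15})$ of the input at the last tick before $k$, or of $0$ if there was none.

The comparators are static units with updates
\[
\tfrac12\sigma\Big(\Lambda\big[\pm(u_{j,k}-r_{j,k}/\kappa)-\tfrac\omega2+3(c_k/\kappa-p+1)\big]\Big),
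\]
for $j=1,2$ and both signs. Let $m_k$ be the sum of their updated states. If $k$ is not a tick, the square bracket is at most $-1+o(1)$. At a tick $k\ge2p$, it equals $\pm(u_{j,k}-u_{j,k-p})-\omega/2+o(\omega)$. Since $\Lambda\omega=p^2$, for $k\ge2p$ we obtain
\begin{equation}
\label{eq:trigger}
\begin{aligned}
m_k&\le1/8&&\text{if }d_k\le\omega/3,\\
m_k&\ge3/8&&\text{if }d_k\ge2\omega/3\text{ and $k$ is a tick}.
\end{aligned}
\end{equation}

\emph{Layers 2 and 3.}
The second layer is the unit
\[
a_{k+1}=F_k\phi(a_k)+\tfrac12(1-F_k),\qquad F_k=\sigma\big(\Lambda(\tfrac14-m_k)\big).
\]
The third is a static unit with update $\frac12\sigma(\Lambda(\sqrt T a_{k+1}-0.7))$. The output is $1/4$ plus its updated state, so $\hat y_k$ is always within $O(\nu)$ of $[1/4,3/4]$.

By induction, $a_k\le1/2+\nu$. Hence $\phi(a_k)\le1/2$ and $a_{k+1}\ge\phi(a_k)-\nu$. For $t>0$ we have $\phi(t)^{-2}=1+(\sinh t)^{-2}$ and $t^{-2}-\frac13\le(\sinh t)^{-2}\le t^{-2}$. The $j$-th iterate of $\phi$ therefore satisfies
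\[
(j+4)^{-1/2}\le\phi^{j}(1/2)\le(2j/3)^{-1/2}.
\]
Recall that $\phi$ is increasing and $1$-Lipschitz. For $k\ge2\tau$ there are three cases.
\begin{itemize}
\item If $A_k\le\omega/3$, then $y_k\in[0,1/2]$. By~\eqref{eq:trigger}, $a_{t+1}\le\phi(a_t)+O(\nu)$ during the last $8T$ steps. So $a_{k+1}\le(16T/3)^{-1/2}+O(T\nu)\le0.5/\sqrt T$, and $\hat y_k=1/4+O(\nu)$.
\item If $C_k\ge2\omega/3$, then $y_k\in[1/2,1]$. By~\eqref{eq:trigger}, some tick $t\in(k-T,k]$ gives $a_{t+1}\ge1/2-O(\nu)$. So $a_{k+1}\ge(T+4)^{-1/2}-O(T\nu)\ge0.9/\sqrt T$, and $\hat y_k=3/4+O(\nu)$.
\item Otherwise $y_k=1/2$ by~\eqref{eq:monitor}.
\end{itemize}
In all cases $|\hat y_k-y_k|\le1/4+O(\nu)$.
\done

\medskip
The next proof needs a lemma. For $c\in\cU^{\Z_p}$, let $\mathcal{B}(c)$ be the set of $u\in\cU^{\Z_p}$ such that $\norm{u_t-c_t}\ge\omega$ for fewer than $p/4$ values of $t$.

\begin{lemma}
\label{le:avoid}
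Let $n_u=2$, let $p\ge131$ be prime, and let $\mathcal{C}\subset\cU^{\Z_p}$ have at most $p^p$ elements. There is a continuous equivariant map $\Psi:\mathcal{E}_p\to\cU^{\Z_p}$ whose image meets no $\mathcal{B}(c)$ with $c\in\mathcal{C}$.
\end{lemma}

\proofof{Lemma~\ref{le:avoid}}
Choose $w_1,\dots,w_p$ independently and uniformly in $\cU^{\Z_p}$, and put
\[
\Psi(\mu,g)=\sum_{j=1}^p\mu_jS^{g_j}w_j .
\]
This map is continuous and equivariant, and takes values in $\cU^{\Z_p}$ by convexity.

Round each $\mu_j$ down to a multiple $\mu_j'$ of $\omega/p$, and define $\Psi(\mu',g)$ by the same formula. Then $\norm{\Psi(\mu,g)-\Psi(\mu',g)}\le\omega$. Some $\mu_j'$ is at least $1/p$, because $1/\omega$ is an integer. The number of pairs $(\mu',g)$ is at most $(p/\omega+1)^pp^p\le(2p^2/\omega)^p$. If $\Psi(\mu,g)\in\mathcal{B}(c)$, then $\Psi(\mu',g)_t$ is within $2\omega$ of $c_t$ for more than $3p/4$ values of $t$.

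Fix $\mu',g,c$ and an index $j$ with $\mu_j'\ge1/p$. Condition on all $w_i$ with $i\ne j$. The $2p$ scalar entries of $\Psi(\mu',g)$ are then independent and uniform on intervals of length at least $2/p$. So the event above has probability at most $2^p(2\omega p)^{3p/2}$. By the union bound, $\Psi$ meets some $\mathcal{B}(c)$ with probability at most
\[
\Big[p\cdot\frac{2p^2}{\omega}\cdot2\cdot(2\omega p)^{3/2}\Big]^p=\Big(\frac{128}{p}\Big)^{p/2}<1 .
\]
Hence a suitable choice exists.
\done

\proofof{Theorem~\ref{th:lower2}}
The second claim follows from the first and~\eqref{eq:bits}. Put $\eta=1/p$, and suppose that $\Sigma$ is \dISS{} with $\err(\Sigma)<1/2-R\eta$ and $B(\eta)\le p\log_2p$. We derive a contradiction.

Identify $u\in\cU^{\Z_p}$ with a $p$-periodic input, and let $z_k^*(u)=z^*(u_k,\dots,u_{k+p-1})$. By Proposition~\ref{pr:entrain}, $z_k^*$ is continuous. By the uniqueness in that proposition,
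\[
G(z_k^*(u),u_k)=z_{k+1}^*(u)=z_k^*(Su).
\]

Call a set $E\subset\Z_p$ \emph{hidden at $u$} if there are $k\in\{0,\dots,p-1\}$ and a word $v=(v_k,\dots,v_{k+p-1})$ such that
\begin{equation}
\label{eq:hidden}
\begin{gathered}
D\big(\Phi(z_k^*(u),v),z_k^*(u)\big)\le2\eta,\\
\norm{v_t-u_t}\ge\omega\quad\text{whenever }t\bmod p\in E .
\end{gathered}
\end{equation}
In words, one period of the input can be altered on $E$ with almost no effect on later outputs. Call a nonempty set $J\subset\Z_p$ \emph{guarded at $u$} if $|E\cap J|<|J|/4$ for every $E$ hidden at $u$.

\emph{Step 1: every $u$ has a guarded set.}
Suppose that $u$ has none. Then at least a quarter of any nonempty set is covered by one hidden set. Since $p(3/4)^R<1$, a greedy choice gives hidden sets $E_1,\dots,E_R$, with repetitions allowed, that cover $\Z_p$.

Let $k_0$ be a large multiple of $p$. Divide the $T$ steps starting at $k_0$ into $R$ slots of length $3p$. In slot $j$, take $k$ and $v$ from~\eqref{eq:hidden} for $E_j$, and replace the periodic input by $v$ at the offsets $p+k,\dots,2p+k-1$. The $p$ inputs preceding each replacement are unchanged. So the altered input has a mismatch of size at least $\omega$ in every residue class. At time $k_1=k_0+T-1$, the plant output is $1$ for the altered input and $0$ for the periodic one.

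Consider the $D$-distance between the model state at time $t$ and $z_t^*(u)$. At $t=k_0$ it is $o(1)$ as $k_0\to\infty$. It does not increase on unchanged steps. Across a replacement it increases by at most $2\eta$, by~\eqref{eq:hidden}, Proposition~\ref{pr:entrain} and the triangle inequality. The last replacement ends before time $k_1$. So the two model outputs at $k_1$ differ by at most $2R\eta+o(1)$. This gives $2\err(\Sigma)\ge1-2R\eta$, contrary to assumption.

\emph{Step 2: a continuous marker.}
For fixed $E$, the set of $u$ at which $E$ is hidden is closed. Indeed, the conditions~\eqref{eq:hidden} are closed in $(u,v)$, the word $v$ ranges over a compact set, and there are finitely many $k$. There are also finitely many $E$, so the set $\mathcal{O}_J$ of $u$ at which $J$ is guarded is open.

Let $\chi_J(u)$ be the distance from $u$ to the complement of $\mathcal{O}_J$ in $\cU^{\Z_p}$, or $1$ if that complement is empty. Let $\mathbf 1_J$ be the indicator vector of $J$, and define
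\[
x(u)=\sum_{\emptyset\ne J\subset\Z_p}\chi_J(u)\,\mathbf 1_J\in\R^{\Z_p}.
\]
This map is continuous and nonnegative, and it never vanishes by Step 1. A set $E$ is hidden at $u$ exactly when $E-1$ is hidden at $Su$, and $S$ is an isometry. Hence $\chi_{J-1}(Su)=\chi_J(u)$ and $x(Su)=Sx(u)$. For every $E$ hidden at $u$,
\begin{equation}
\label{eq:marker}
\sum_{t\in E}x_t(u)=\sum_J\chi_J(u)|E\cap J|<\frac14\sum_{t\in\Z_p}x_t(u).
\end{equation}

\emph{Step 3: few inputs have a constant marker.}
Let $\mathcal{Y}$ be the set of $u$ for which all entries of $x(u)$ are equal. By~\eqref{eq:marker}, every set hidden at a point of $\mathcal{Y}$ has fewer than $p/4$ elements.

Cover $\cZ$ by at most $p^p$ sets of $D$-diameter at most $\eta$. For each of them that meets $z_0^*(\mathcal{Y})$, choose one $c\in\mathcal{Y}$ with $z_0^*(c)$ in it. Let $\mathcal{C}$ be the set of chosen points. Given $u\in\mathcal{Y}$, take $c\in\mathcal{C}$ with $D(z_0^*(c),z_0^*(u))\le\eta$. The word $v=(u_0,\dots,u_{p-1})$ fixes $z_0^*(u)$, so $D(\Phi(z_0^*(c),v),z_0^*(u))\le\eta$. Therefore
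\[
D\big(\Phi(z_0^*(c),v),z_0^*(c)\big)\le2\eta .
\]
Thus $\{t:\norm{u_t-c_t}\ge\omega\}$ is hidden at $c$, and $u\in\mathcal{B}(c)$. We have shown that $\mathcal{Y}\subset\bigcup_{c\in\mathcal{C}}\mathcal{B}(c)$.

\emph{Step 4: contradiction.}
Lemma~\ref{le:avoid} gives a continuous equivariant map $\Psi$ whose image avoids $\mathcal{Y}$. The map $(\mu,g)\mapsto x(\Psi(\mu,g))$ is continuous and equivariant, and none of its values has all entries equal. This contradicts (D).
\done

\proofof{Theorem~\ref{th:dgn}}
Keep $\kappa$ and $\Lambda$ from the proof of Theorem~\ref{th:cfn2}, and put $f=p^{-12}$ and $f'=\sigma(-\Lambda)$. We replace the counter and the register by a delay line of $p$ layers.

For each of the two input channels, let $q^{(0)}$ and $v^{(0)}$ both equal that channel. Layer $j$ has three units per channel:
\begin{align*}
h_{1,k+1}&=f'\phi(h_{1,k})+\tfrac12\phi(2\kappa q_k^{(j-1)}),\\
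h_{2,k+1}&=f'\phi(h_{2,k})+\tfrac12\phi(2\kappa v_k^{(j-1)}),\\
h_{3,k+1}&=f\phi(h_{3,k})+\tfrac12\phi(2\kappa v_k^{(j-1)}).
\end{align*}
The next layer reads the linear combinations $q_k^{(j)}=h_{1,k+1}/\kappa$ and
\begin{equation}
\label{eq:delay}
v_k^{(j)}=\frac{h_{3,k+1}-h_{2,k+1}}{f\kappa}
=\frac{\phi(h_{3,k})}{\kappa}-\frac{f'}{f}\,\frac{\phi(h_{2,k})}{\kappa}.
\end{equation}
Set all signals to zero at negative times. If the signals entering layer $j$ are bounded by $2$, its states are bounded by $3\kappa$, and
\[
q_k^{(j)}=q_k^{(j-1)}+O(\kappa^2),\qquad v_k^{(j)}=v_{k-1}^{(j-1)}+O(f+\kappa^2).
\]
By induction on $j$, the bound $2$ holds in every layer. Moreover, $q_k^{(p)}-v_k^{(p)}$ equals the corresponding component of $u_k-u_{k-p}$ up to $O(p^{-11})=o(\omega)$.

Add a layer of four static comparators with updates $\frac12\sigma(\Lambda[\pm(q_k^{(p)}-v_k^{(p)})-\omega/2])$. Their sum satisfies~\eqref{eq:trigger}. Then add layers 2 and 3 from the proof of Theorem~\ref{th:cfn2}, which have no recurrent gate weights. The result is a DGN with $6p+6$ units, and the same three cases bound its error.

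It remains to bound the state gain. Take two initial states in $[-2,2]^{6p+6}$ at distance $\Delta$, and a common input. Let $V_j$ be the sum over all times of the absolute difference between the two versions of $v^{(j)}$, so that $V_0=0$. The corresponding sums for $h_2$ and $h_3$ in layer $j$ are at most $(\Delta+\kappa V_{j-1})/(1-f)$. By~\eqref{eq:delay},
\[
V_j\le\frac{1+f'/f}{1-f}\Big(V_{j-1}+\frac{\Delta}{\kappa}\Big),
\]
so $V_p=O(p\Delta/\kappa)$. The same bound holds for $q^{(p)}$.

The remaining weights are polynomial in $p$. Hence the summed differences of the comparator states, and of the gate $F_k$, are at most $p^{O(1)}\Delta$. Finally, if primes denote the second trajectory,
\[
|a_{k+1}-a_{k+1}'|\le|a_k-a_k'|+\tfrac32|F_k-F_k'| .
\]
So $|a_k-a_k'|\le p^{O(1)}\Delta$ for all $k$. The same then holds for the last static unit and for the output.
\done

\end{document}
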